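# THE LOCALIZATION APPROACH TO SIMULATION INPUT UNCERTAINTY: ONE DEGREE OF FREEDOM WITHOUT LINEARIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct confidence intervals under nonparametric input uncertainty that do not need the performance measure to be approximately linear in the input distributions. The bounds solve a pair of worst-case programs over one-dimensional mixtures of reweighted data, calibrated by the χ²-quantile with one degree of freedom. In the Gaussian shift model, a needle decomposition shows that this construction covers the mean of any continuous square-integrable statistic with at least the nominal probability, in every dimension. For simulation, we prove asymptotic coverage when a run uses at most a fixed fraction, below one, of each data set. We assume a Lindeberg condition and geometric decay of the variance across interaction orders. Run lengths proportional to the data sizes, any number of inputs and unknown degeneracy are allowed. If the decay is fast enough, the length is at most of the order of the standard deviation of the unbiased estimator, and we recover the normal interval whenever the linear term dominates.

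## 1 INTRODUCTION

A simulation driven by input distributions estimated from data inherits their estimation error. Lam and Qian (2016) proposed to quantify this error by minimizing and maximizing the performance measure over reweightings of the data in an empirical likelihood (EL) ball (Owen 1988). They found that the size of the ball can be a χ²-quantile with one degree of freedom, however many input models there are.

Their explanation is linearization. They fix the run lengths and the number of inputs, assume a nonzero influence function, and let the data sizes grow until the performance measure behaves like a sum of means. The same reduction supports Lam and Qian (2017) and the usual justifications of the delta method and the bootstrap. Yet simulations are often run where it is doubtful. In the experiment of Lam and Qian (2016), each run draws 19 variates from data sets as small as 30. When the run length is proportional to the data size, interactions of every order can matter. The estimation error is then neither normal nor pivotal.

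This paper shows that one degree of freedom still suffices, after two changes to the programs. First, no observation is used twice in a run. Second, a fixed reweighting is replaced by a random one, drawn along a line through the uniform weights, and the χ² constraint is placed on the mean displacement. Validity now comes from convex geometry. Given any integrable statistic with mild growth, Gaussian space can be partitioned into line segments on each of which the statistic keeps its overall mean (Kannan, Lovász, and Simonovits 1995, Klartag 2017). The true value is therefore an average along some line through the observed point. We turn this into a nonasymptotic theorem for Gaussian data. We then transfer it to simulation under a Lindeberg condition and a decay condition on interactions, when each run uses at most a fixed fraction, below one, of the data.

The closest statistical work concerns U-statistics of growing order. Peng, Coleman, and Mentch (2022) prove normal limits, and Chiang, Matsushita, and Otsu (2025) prove a χ² limit for jackknife EL, under conditions that make the linear term of the complete U-statistic dominant. Xu, Zhu, and Shao (2024) estimate the variance for orders up to half the sample size, but a variance does not calibrate the non-normal limits that can arise (Dynkin and Mandelbaum 1983). The inequality of Hoeffding (1963) covers bounded outputs at any order without adapting to the variance. For fixed order, the bootstrap of Arcones and Giné (1992) uses the order of degeneracy, and LeMinh (2026) studies uniform inference under degeneracy for exchangeable arrays. Namkoong (2026) treats EL at nondifferentiable points by changing the cutoff. We know of no earlier interval that stays valid in the generality considered here and is also first-order exact in the linear case, nor of an earlier use of needle decompositions to build confidence intervals.

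Section 2 gives the programs and their guarantees. Section 3 proves the guarantees for simulation. Section 4 bounds the simulation effort and gives examples.

## 2 LOCALIZATION-BASED CONFIDENCE INTERVAL

The performance measure is
$$Z=\mathbb E\,h(\mathbf X_1,\dots,\mathbf X_m),\qquad \mathbb Eh^2<\infty,$$
where the $\mathbf X_i$ are independent and $\mathbf X_i$ consists of $T_i$ i.i.d. variates from an unknown law $P_i$. We have $n_i$ i.i.d. observations from $P_i$, independently over $i$. Put $n=\min_in_i$, $N=\sum_in_i$ and $\lambda_i=T_i/n_i$. **Throughout, $\lambda_i\le\lambda$ for a fixed $\lambda<1$.**

Index all $N$ observations by one letter $j$. In a formula involving $j$, the letter $i$ denotes its input. Call $b\in\mathbb R^N$ *centered* if it sums to zero within each input, and let $\Pi$ be the orthogonal projection onto such vectors. Call $b$ *admissible* if also $0<\lambda_i(1+b_j)<1$ for all $j$.

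An admissible $b$ drives a run as follows. Select each observation independently with probability $\lambda_i(1+b_j)$, conditional on selecting exactly $T_i$ from each input. This is rejective sampling (Hájek 1964). Feed the selected set $J$ to $h$, in uniformly random order within each input. Let $\hat Z(b)$ be the expected output given the data. Then $\hat Z(0)$ is the U-statistic, which is unbiased for $Z$.

Write $z^2=\chi^2_{1,1-\alpha}$ with $z>0$, and write $\bar\mu$ for the mean of a law $\mu$ on $\mathbb R$. Fix $s_n\to\infty$ with $s_n^2=o(\log n)$. Our programs are
$$\begin{aligned}\mathscr L_\alpha/\mathscr U_\alpha:=\inf/\sup\quad&\int\hat Z(s\nu)\,\mu(ds)\\ \text{subject to}\quad&\bar\mu^2\le\chi^2_{1,1-\alpha}\\&\mu\text{ is a point mass, or a law }N(a,1)\text{ conditioned on a compact interval}\\&\nu\text{ is centered and }|\nu|\le1\\&|s|\le s_n\text{ and }s\nu\text{ is admissible, for all }s\in\operatorname{supp}\mu.\end{aligned}\tag{1}$$
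Here $|\cdot|$ is the Euclidean norm. Let $\mathcal M$ be the set of laws satisfying the first two constraints, and $\mathcal D$ the set of directions satisfying the third.

For weights $w_j=(1+b_j)/n_i$ with small $b_j$, the EL statistic $-2\sum_j\log(n_iw_j)$ is approximately $|b|^2$. The point masses in (1) thus give the Euclidean form of the Lam–Qian ball. The other laws add nothing when $\hat Z$ is linear, since only $\bar\mu$ then matters.

### 2.1 Localization Theory for a Gaussian Mean

**Theorem 1** Let $Y\sim N(\theta,I_d)$, and let $g$ be continuous with $\mathbb Eg(Y)^2<\infty$. Let $l(y)$ and $u(y)$ be the infimum and supremum of $\int g(y+se)\mu(ds)$ over unit vectors $e$ and $\mu\in\mathcal M$. Then
$$P\big(l(Y)\le\mathbb Eg(Y)\le u(Y)\big)\ge1-\alpha,$$
with equality when $g$ is affine and nonconstant.

So any such unbiased estimator yields a confidence interval valid at every $\theta$. The mixtures are needed. For $d=1$, $\theta=0$ and $g(y)=e^{cy}$, point masses alone cover exactly when $|Y-c/2|\le z$. This probability vanishes as $c\to\infty$.

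Call a law on $\mathbb R$ *strongly log-concave* (SLC) if it is a point mass or has density $e^{-s^2/2-V(s)}$ with $V:\mathbb R\to(-\infty,\infty]$ convex. This class is translation invariant and weakly closed. Each member is dominated by $N(\bar\mu,1)$ in the convex order (Hargé 2004). Hence the SLC laws with $|\bar\mu|\le z$ form a compact set. On it all moments are continuous, and $\int e^{s^2/(2\tau)}d\mu$ is bounded for each $\tau>1$.

We use the Gaussian case of Theorem 1.2 of Klartag (2017), which is trivial when $d=1$.

**Theorem 2** Let $Y$ and $g$ be as in Theorem 1. There is a partition of $\mathbb R^d$, with a disintegration of the law of $Y$ over it, such that almost every part is a point or an interval of a line. Its conditional law is SLC in arc length, and $g$ has mean $\mathbb Eg(Y)$ under that law.

The parts are called needles. We also need two facts on the line. The first is a functional form of an inequality of Szarek and Werner (1999). It is contained in the results of Nakamura and Tsuji (2025), and we include a short proof by the standard doubling method. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

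**Lemma 1** If $\mu$ is SLC and $r>0$, then $\mu[\bar\mu-r,\bar\mu+r]\ge2\Phi(r)-1$.

*Proof.* For mean-zero SLC densities $p=a\varphi$ and $q=c\varphi$, put $I(p,q)=\int ac\,\varphi$. Write $I(p,q)^2$ as a double integral in $(x,x')$, and rotate to $u=(x+x')/\sqrt2$, $v=(x-x')/\sqrt2$. For fixed $u$, both $a(x)a(x')$ and $c(x)c(x')$ are even and log-concave in $v$. They are nonincreasing in $|v|$, and so are positively correlated under $\varphi(v)dv$. Hence $I(p,q)^2\ge I(p_1,q_1)$, where $p_k$ is the density of $2^{-k/2}$ times a sum of $2^k$ independent draws from $p$.

These densities are again mean-zero and SLC, by Prékopa's theorem. Iterating gives $I(p,q)^{2^k}\ge\int p_kq_k$. Log-concave densities converging weakly to a normal law converge pointwise. So the central limit theorem and Fatou's lemma bound the right side away from zero, and $I(p,q)\ge1$. Take $q\propto\varphi\mathbf 1_{[-r,r]}$. □

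**Lemma 2** Let $\mu$ be SLC with $|\bar\mu|<z$, and let $p\in L^2(\mu)$ be continuous. Then $\int p\,d\mu\le\sup_{\mu'\in\mathcal M}\int p\,d\mu'$. The inequality is strict unless $p$ is $\mu$-a.e. constant.

*Proof.* The first claim uses the extreme point method of Fradelizi and Guédon (2004). By conditioning on large intervals, we may assume that $\mu$ is supported in $[-c,c]$. Consider the SLC laws on $[-c,c]$ with mean $\bar\mu$. Among the maximizers of $\int p\,d\mu'$, choose one maximizing the strictly convex functional $\sum_k2^{-k}(\int(s/c)^kd\mu')^2$. It is not the midpoint of two other such laws.

Suppose it has a density whose $V$ is not affine on the support. Take $W$ whose second derivative is the measure $V''$ restricted to an interior compact interval of positive $V''$-mass. Subtract an affine function so that $\int W\,d\mu'=\int sW\,d\mu'=0$. For small $\epsilon$ we have $(\log(1\pm\epsilon W))''\le2\epsilon W''\le V''$. So $(1\pm\epsilon W)\mu'$ are distinct SLC laws with mean $\bar\mu$ and midpoint $\mu'$, a contradiction. Thus $\mu'\in\mathcal M$.

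Now suppose equality holds, and normalize $\int p\,d\mu=0$. By the first claim, $\mu$ maximizes the integral of $p$ among SLC laws with mean in $(-z,z)$. That argument used only integrability of $p$. Tilt $\mu$ by $e^{\eta s}$ and by $e^{-\eta s}$, add, and let $\eta\downarrow0$. This gives $\int ps^2d\mu\le0$. Tilting by $e^{-\eta W}$ gives $\int pW\,d\mu\ge0$ for $W=s^2\pm\epsilon\psi$, where $\psi\in C_c^2$ and $\epsilon$ is small enough for convexity. Hence $\int p\psi\,d\mu=0$ for all such $\psi$, and $p=0$ $\mu$-a.e. □

*Proof of Theorem 1.* Take a needle with direction $e$. For $y$ on it, let $\mu_y$ be the conditional law in the coordinate $s\mapsto y+se$. Then $\int g(y+se)\mu_y(ds)=\mathbb Eg(Y)$. By Lemma 1 with $r\uparrow z$, the points with $|\bar\mu_y|<z$ have conditional probability at least $1-\alpha$. At these points, Lemma 2 applied to $\pm g$ gives $l(y)\le\mathbb Eg(Y)\le u(y)$. Integrate over the needles. For affine $g$ the interval is $g(Y)\pm z|\nabla g|$. □

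### 2.2 Guarantees for the General Performance Measure

Consider any sequence of problems with $n\to\infty$. **All of $m$, $T_i$, $P_i$ and $h$ may change along the sequence**, and the $n_i$ need not be comparable.

Let $h_S$ be the Hoeffding components of $h$ after symmetrizing within each input. The symmetrized output on a selected set $J$ is $Z+\sum_{\emptyset\ne S\subset J}h_S$. Each $h_S$ depends on the observations in $S$ and has conditional mean zero in each of them. Put $f_S=P_0(S\subset J)h_S$, where $P_0$ is the selection law at $b=0$. Put $f_S=0$ if $S$ is empty or cannot be contained in $J$. The $f_S$ are orthogonal, and
$$\hat Z(0)-Z=\sum_Sf_S,\qquad\sigma^2:=\operatorname{Var}\hat Z(0)=\sum_S\mathbb Ef_S^2 .$$
We suppose $\sigma>0$.

**Assumption 1** There are constants $\rho>1$ and $C_0$ such that $\sum_S\rho^{|S|}\mathbb Ef_S^2\le C_0\sigma^2$.

**Assumption 2** For every $\epsilon>0$, $\ \sigma^{-2}\sum_S\mathbb E[f_S^2;\,f_S^2>\epsilon n\,\mathbb Ef_S^2]\to0$.

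Neither assumption asks any one order to dominate, and (1) does not use their constants. For a sample mean, Assumption 2 is the Lindeberg condition. Our main result is the following.

**Theorem 3** Let $n\to\infty$ with $T_i\le\lambda n_i$, and let Assumptions 1 and 2 hold. For every $\alpha\in(0,1)$ and every sequence $\delta_n\to0$,
$$\liminf P\big(\mathscr L_\alpha+\delta_n\sigma\le Z\le\mathscr U_\alpha-\delta_n\sigma\big)\ge1-\alpha .$$

Taking $\delta_n=0$ gives coverage, and general $\delta_n$ shows that coverage survives errors of size $o_p(\sigma)$ in the bounds. Since the sequence is arbitrary, coverage is uniform over any class on which the assumptions hold uniformly. The interval may be conservative for nonlinear problems, but its length is controlled.

**Theorem 4** Let $n\to\infty$ with $T_i\le\lambda n_i$, and let Assumption 1 hold with $\rho>2$. Then $\mathscr U_\alpha-\mathscr L_\alpha=O_p(\sigma)$. If also Assumption 2 holds and $\sum_j\mathbb Ef_{\{j\}}^2/\sigma^2\to1$, then
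$$\mathscr L_\alpha/\mathscr U_\alpha=\hat Z(0)\mp z\sigma+o_p(\sigma),$$
and the coverage tends to $1-\alpha$.

The next result makes the assumptions concrete.

**Proposition 1** Assumption 1 holds

(a) for every $\rho$, if $\sum_iT_i$ is bounded;

(b) for $\rho=1/\lambda$, if $\sigma^2\ge c(\max_i\lambda_i)^K\operatorname{Var}h$ for some fixed $c>0$ and integer $K\ge0$.

Given Assumption 1, Assumption 2 holds

(c) if $m$, $T_i$, $P_i$ and $h$ are fixed;

(d) if for each $\eta>0$ there is $p_0>0$ such that, for large $n$, $h$ is within $\eta\sigma$ in $L^2$ of a function that sees each input only through a partition into cells of probability at least $p_0$.

In particular, (d) holds for every $h$ when the inputs are discrete with atoms bounded below.

*Proof.* Parts (a) and (c) are immediate. For (b), let $\lambda_*=\max_i\lambda_i$. Since $P_0(S\subset J)\le\lambda_*^{|S|}$ and $\sum_SP_0(S\subset J)\mathbb Eh_S^2\le\operatorname{Var}h$,
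$$\sum_S\rho^{|S|}\mathbb Ef_S^2\le\rho^K\sigma^2+(\rho\lambda_*)^K\operatorname{Var}h\le\rho^K(1+1/c)\sigma^2.$$

For (d), let $f'_S$ be the terms of the approximating function. Then $\sum_S\|f_S-f'_S\|_2^2\le\eta^2\sigma^2$ and $|f'_S|\le p_0^{-|S|/2}\|f'_S\|_2$. Fix $K$. For $|S|\le K$ and large $n$, the term of $S$ in Assumption 2 is at most $4\|f_S-f'_S\|_2^2$. This is clear if $\|f_S\|_2\le\|f_S-f'_S\|_2$. Otherwise $\|f'_S\|_2\le2\|f_S\|_2$, so $|f'_S|\le|f_S|/2$ on the event in question. The orders above $K$ contribute at most $C_0\rho^{-K}\sigma^2$. □

## 3 FROM THE GAUSSIAN MODEL TO SIMULATION

Theorem 1 does not transfer by a central limit theorem alone. The effective dimension is unbounded, the needle direction depends on the data in an uncontrolled way, and (1) can only reweight points that were observed. We first replace $\hat Z$ by a polynomial and then deal with these obstacles.

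### 3.1 Expanding the Objective

For an array $A=(A_R)$ indexed by sets of observations, put
$$F_A(b)=\sum_RA_Rb^R,\qquad b^R=\prod_{j\in R}b_j,\qquad\|A\|_\tau^2=\sum_R\tau^{|R|}A_R^2,$$
and write $\|A\|=\|A\|_1$. The array *generated* by an orthogonal family $(f_S)$ is $A_R=\sum_{S\supset R}f_S$. For it, $F_A(b)=\sum_Sf_S\prod_{j\in S}(1+b_j)$. Cauchy–Schwarz and orthogonality give
$$|F_A(b)|\le e^{|b|^2/(2\tau)}\|A\|_\tau,\qquad\mathbb E\|A\|_\tau^2=\sum_S(1+\tau)^{|S|}\mathbb Ef_S^2.\tag{2}$$
The first bound holds for any array and for complex $b$. Fix $\tau>0$ with $1+\tau<\rho$.

**Proposition 2** Under Assumption 1, let $A$ be generated by $(f_S)$. Then $\hat Z(b)-Z-F_A(b)=o_p(\sigma)$ uniformly over admissible $b$ with $|b|\le s_n$.

*Proof.* We have $\hat Z(b)-Z=\sum_Sf_S\,P_b(S\subset J)/P_0(S\subset J)$, and the ratio factors over inputs.

*One input.* Let $b$ be the block of input $i$, and let $S$ contain $k\le T_i$ of its observations. Put $\chi_j=(\mathbf 1\{j\in J\}-\lambda_i)/(1-\lambda_i)$, so that $|\chi_j|\le\beta:=1/(1-\lambda)$. The density $dP_b/dP_0$ is proportional to $\ell_b=\prod_j(1+b_j\chi_j)$.

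Define a linear functional on polynomials in $t$ by
$$\Lambda_k(t^r)=\mathbb E_0[\chi_{j_1}\cdots\chi_{j_r}\mid S\subset J],$$
with distinct indices outside $S$. Set it to zero if there are not $r$ such indices. Once the membership of $q$ indices is known, the selection probability of another differs from $\lambda_i$ by at most $\min\{1,q/(n_i-q)\}\le2q/n$. Hence $|\Lambda_k(t^r)|\le2\beta^r(k+r)/n$ for $r\ge1$. By Cauchy's coefficient estimates, any polynomial $G$ with $G(0)=1$ satisfies
$$|\Lambda_kG-1|\le\frac{2k+4}{n}\max_{|t|=2\beta}|G(t)-1|.\tag{3}$$

We have $\mathbb E_0[\ell_b\mid S\subset J]=\Lambda_k\big(\prod_{j\in S}(1+b_j)\prod_{j\notin S}(1+tb_j)\big)$. Writing $1+b_j=(1+tb_j)+(1-t)b_j$ gives
$$\frac{P_b(S\subset J)}{P_0(S\subset J)}=\sum_{R\subset S}b^R\frac{\Lambda_kG_R}{\Lambda_0G_\emptyset},\qquad G_R(t)=(1-t)^{|R|}\prod_{j\notin R}(1+tb_j).$$
Use $|1+x|\le e^{\operatorname{Re}x+|x|^2/2}$ and $\sum_jb_j=0$. The maximum in (3) is then at most $C^{|R|+1}e^{C|b|^2}$ for $G_R$. For $G_\emptyset$ it is at most $C|b|^2e^{C|b|^2}$. This follows from the Schwarz lemma, since $|G_\emptyset(t)|\le e^{|t|^2|b|^2/2}$ and $G_\emptyset-1$ has a double zero at $0$.

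Since $e^{Cs_n^2}=n^{o(1)}$, the ratio equals $\sum_{R\subset S}\big(b^R+e_i(k,R)\big)$, where $e_i(0,\emptyset)=0$ and
$$\sum_R\tau^{-|R|}e_i(k,R)^2\le k^2n^{-2+o(1)}|b|^2\qquad(k\ge1),\tag{4}$$
uniformly in $i$, $k$ and $b$.

*All inputs.* A label for input $i$ is either a set $R$ of its observations or a pair $(k,R)$ with $1\le k\le T_i$. It is active for $S$ if $R\subset S$ and, for a pair, $S$ has exactly $k$ observations from input $i$. Give $R$ the coefficient $b^R$ and the weight $\tau^{|R|}$. Give $(k,R)$ the coefficient $e_i(k,R)$ and the weight $\eta k^4\tau^{|R|}$. Here $\eta>0$ is chosen so that $(1+\tau)^k(1+\eta k^4)\le\rho^k$ for all $k$.

For a tuple $a$ of labels, one per input, let $c_a$ and $\omega_a$ be the products of the coefficients and of the weights. Let $H_a$ be the sum of $f_S$ over the $S$ for which all its labels are active. Then $\hat Z(b)-Z=\sum_ac_aH_a$, and the tuples without pairs contribute $F_A(b)$. Also $\sum_a\omega_aH_a^2$ does not depend on $b$ and has mean at most $C_0\sigma^2$.

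The sum of $c_a^2/\omega_a$ over the remaining tuples is $\prod_i(x_i+y_i)-\prod_ix_i$, where $x_i$ and $y_i$ are the sums over sets and over pairs. We have $x_i\ge1$ and $\prod_ix_i\le e^{|b|^2/\tau}$, while $\sum_iy_i\le n^{-2+o(1)}$ by (4). So this difference is at most $n^{-2+o(1)}$. Apply Cauchy–Schwarz. □

*Proof of Theorem 4.* Take $1<\tau<\rho-1$. Let $f=(f_{\{j\}})_j$, and let $A^{\rm nl}$ be generated by the terms with $|S|\ge2$. By Proposition 2, (2) and the boundedness of $\int e^{s^2/(2\tau)}d\mu$,
$$\int\hat Z(s\nu)\mu(ds)=\hat Z(0)+\bar\mu\langle\nu,f\rangle+O(\|A^{\rm nl}\|_\tau)+o_p(\sigma)$$
uniformly over the feasible set. Both $|f|$ and $\|A^{\rm nl}\|_\tau$ are $O_p(\sigma)$, which proves the first claim.

In the second case, (2) and Assumption 1 give $\|A^{\rm nl}\|_\tau=o_p(\sigma)$. By symmetry $\mathbb Ef_{\{j\}}^2\le\sigma^2/n$, so Assumption 2 implies the Lindeberg condition for $f/\sigma$. Hence $(\hat Z(0)-Z)/\sigma\Rightarrow N(0,1)$, $|f|/\sigma\to1$ in probability, and $\max_j|f_{\{j\}}|=o_p(\sigma)$. Also $\mathbb E|f-\Pi f|^2\le\sigma^2/n$. So $\nu=\Pi f/|\Pi f|$ with the point masses at $\pm z$ is feasible with probability tending to one, and it attains the bounds $\pm z|f|$ up to $o_p(\sigma)$. □

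### 3.2 The Gaussian Comparison Model

Let $H=\bigoplus_i\mathbb R^{d_i}$. Let the $\gamma_j$ be independent, with law $N(0,I/n_i)$ on block $i$, so that $Y=\sum_j\gamma_j$ is standard normal. For symmetric $k$-tensors $B_k$ on $H$, put
$$g_k(Y)=\frac1{k!}:\!B_k[Y,\dots,Y]\!:,\qquad f_S^{G}=B_{|S|}[\gamma_j:j\in S].\tag{5}$$
The colons denote projection on the $k$-th Wiener chaos, and tensor norms are Hilbert–Schmidt. Such a projection has second moment at most $k!$ times the squared norm of its kernel, with equality for symmetric kernels (Janson 1997).

The first lemma shows that a direction depending arbitrarily on $Y$ can be realized by reweighting.

**Lemma 3** Fix $K$, and let $\|B_1\|,\dots,\|B_K\|$ be bounded as $n\to\infty$. Let $g=\sum_{k\le K}g_k$, let $A^G$ be generated by $(f_S^G)_{|S|\le K}$, and let $e=e(Y)$ be a measurable unit vector. There is a random $\nu\in\mathcal D$ such that $F_{A^G}(s\nu)-g(Y+se)\to0$ in probability, uniformly for bounded $s$.

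*Proof.* Realize $\gamma_j=Y_i/n_i+\xi_j-\bar\xi_i$. Here $(\xi_j)$ has the law of $(\gamma_j)$ and is independent of $Y$, and $\bar\xi_i$ is its average over input $i$. Put $\nu^\circ_j=\langle e,\xi_j\rangle$. Given $Y$, $|\nu^\circ|^2$ has mean 1 and variance at most $2/n$, and $\mathbb E|\nu^\circ-\Pi\nu^\circ|^2\le1/n$. So the nearest point $\nu$ of $\mathcal D$ is within $o_p(1)$ of $\nu^\circ$. By (2), $F_{A^G}$ has Lipschitz constant $O_p(1)$ on bounded sets. It therefore suffices to treat $\nu^\circ$ and, by linearity, a single order $k$.

For $|R|=r$, the quantity $(k-r)!A^G_R$ is the sum of $:\!B_k[\gamma_R,\gamma_{j_{r+1}},\dots,\gamma_{j_k}]\!:$ over tuples that make all $k$ indices distinct. First add the tuples with a repetition. Over all $R$, their kernels have total squared norm at most $k^2\|B_k\|^2/n$. This produces $:\!B_k[\gamma_R,Y,\dots,Y]\!:$. Next replace $\gamma_j$ by $\xi_j$ for $j\in R$, one at a time. The covariance of $\gamma_j-\xi_j$ is $2/n_i$ times that of $\gamma_j$, so each replacement changes the kernels by a total squared norm of at most $2\|B_k\|^2/n$. The result is $(k-r)!\,D[\xi_R]$, where $D=\nabla^rg_k(Y)$. Thus
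$$\sum_{|R|=r}\mathbb E\big(A^G_R-D[\xi_R]\big)^2=O(1/n).$$

Up to $o_p(1)$, the coefficient of $s^r$ in $F_{A^G}(s\nu^\circ)$ is therefore
$$\frac1{r!}\sum_{j_1,\dots,j_r\text{ distinct}}D[v_{j_1},\dots,v_{j_r}],\qquad v_j=\nu_j^\circ\xi_j .$$
Given $Y$, the $v_j$ are independent, with mean $e_i/n_i$ and covariance at most $2I/n_i^2$ on block $i$. The conditional mean of the sum is $D[e,\dots,e]+O(\|D\|/n)$. Expand each $v_j$ about its mean. In a term with $q\ge1$ centered factors, the other factors sum to a tensor of norm at most 1. By orthogonality, such terms have total conditional variance $O(\|D\|^2/n^q)$. Since $\|D\|=O_p(1)$, the coefficient is $D[e,\dots,e]/r!+o_p(1)$. Taylor's formula completes the proof. □

**Lemma 4** Let $g=\sum_kg_k$ run through a sequence of polynomials as in (5), in any dimensions. Suppose $\mathbb Eg^2\to1$ and $\sum_k\rho^k\mathbb Eg_k^2$ is bounded. Then no weak limit of $g(Y)$ has an atom at zero.

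*Proof.* Let $Y'$ be an independent copy of $Y$. The process
$$X(t)=g(Y\cos t+Y'\sin t)=\sum_lc_le^{\mathrm ilt}$$
is stationary with covariance $\sum_k\mathbb Eg_k^2\cos^kt$. So $\sum_l\mathbb E|c_l|^2\cosh(ly)$ is bounded when $\cosh y=\rho$. By Montel's theorem, these processes are tight as analytic functions on the strip $|\operatorname{Im}t|<y/4$.

Any limit $X$ is stationary and analytic, and $X(0)$ and $X(\pi/2)$ are independent. Its real zeros form a null set unless $X\equiv0$. By stationarity and Fubini's theorem,
$$q:=P(X(0)=0)=P(X\equiv0)\le q^2 .$$
Gaussian hypercontractivity gives $\|g\|_{1+\rho}^2\le\sum_k\rho^k\mathbb Eg_k^2$. Thus $g^2$ is uniformly integrable and $\mathbb EX(0)^2=1$, which forces $q=0$. □

### 3.3 A Smooth Certificate for the Optimization

Fix laws $\mu_1,\dots,\mu_q\in\mathcal M$ supported in $[-s_0,s_0]$. Define
$$\Delta(p)=\min\Big\{\max_l\int p\,d\mu_l,\ -\min_l\int p\,d\mu_l\Big\},\qquad\Gamma(A)=\max_{\nu\in\mathcal D}\Delta\big(s\mapsto F_A(s\nu)\big).$$
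The map $\Delta$ is 1-Lipschitz for the supremum norm on $[-s_0,s_0]$. The quantity $\Gamma(A)$ is a margin by which zero is covered. The next lemma detects this margin smoothly, with no dependence on dimension. Its low-rank step is in the spirit of Frieze and Kannan (1999).

**Lemma 5** Fix $K$, $a$ and $\delta>0$. There is a smooth function $\Psi$ from arrays $(A_R)_{|R|\le K}$ to $[0,1]$ such that

- $\Psi(A)=1$ if $\|A\|\le a$ and $\Gamma(A)\ge4\delta$;
- $\Psi(A)=0$ if $\Gamma(A)\le3\delta$;
- its first three derivatives in unit directions are bounded independently of $N$ and $m$.

*Proof.* Let $D$ have a row for each $j$ and a column for each set $Q$ with $|Q|<K$. Its entry is $A_{Q\cup\{j\}}$ if $j\notin Q$, and zero otherwise. Then $\nabla F_A(b)=D(b^Q)_Q$ and $\|D\|^2\le K\|A\|^2$. For $\nu,\nu'$ in the unit ball and $|s|\le s_0$,
$$|F_A(s\nu)-F_A(s\nu')|\le s_0e^{s_0^2/2}\,|D^\top(\nu-\nu')|.\tag{6}$$
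Put $\Sigma=\Pi DD^\top\Pi$ and $\nu_A=\Sigma\zeta$, where $\zeta$ is standard normal. We show that this random centered direction is nearly optimal with probability bounded below.

Let $\|A\|\le a$, and let $\nu^*$ attain $\Gamma(A)\ge4\delta$. Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues above $\epsilon^2$, so $\dim V\le Ka^2/\epsilon^2$. The projection $\nu^1$ of $\nu^*$ on $V$ satisfies $|D^\top(\nu^*-\nu^1)|\le\epsilon$.

The part of $\nu_A$ orthogonal to $V$ has second moment at most $\epsilon^2Ka^2$. Its norm is thus at most $2\epsilon a\sqrt K$ with probability at least $3/4$. The part in $V$ is independent of it. It is normal, in bounded dimension, with standard deviations in $[\epsilon^2,Ka^2]$. So it lies within $\epsilon$ of $(1-\sqrt\epsilon)\nu^1$ with probability bounded below. By (6), for a small fixed $\epsilon$ there is $\pi_0>0$, free of $N$ and $m$, such that
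$$P\Big(|\nu_A|^2\le1-\sqrt\epsilon/2,\ \ \Delta\big(s\mapsto F_A(s\nu_A)\big)\ge3.5\delta\Big)\ge\pi_0 .\tag{7}$$

Take a smooth $[0,1]$-valued function $\psi$, with bounded derivatives, of the $q+1$ numbers $|\nu_A|^2$ and $\int F_A(s\nu_A)\mu_l(ds)$. Choose it to equal 1 on the event in (7), and 0 when $|\nu_A|>1$ or $\Delta\le3\delta$. Take a smooth nondecreasing $v$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Then
$$\Psi(A)=v(\mathbb E_\zeta\psi/\pi_0)\;v(a^2+1-\|A\|^2)$$
has the first two properties.

For the third, let $\|A\|^2\le a^2+1$ and $\|A'\|=1$. Then $\nu_{A+tA'}=\sum_{r=0}^2t^r\Sigma_r\zeta$, where the $\Sigma_r$ have bounded Hilbert–Schmidt norms. The arguments of $\psi$ are polynomials in $t$ of bounded degree. By Cauchy–Schwarz they are at most $C(1+\sum_r|\Sigma_r\zeta|)^{K+2}$ for $|t|\le1$. Their derivatives at $0$ obey a bound of the same form, all of whose moments are bounded independently of dimension. Apply the chain rule. □

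### 3.4 Proof of Theorem 3

Normalize $\sigma=1$, and pass to a subsequence attaining the lower limit. Fix $\eta>0$. We will find $\delta>0$ and a further subsequence along which $\mathscr L_\alpha+\delta\le Z\le\mathscr U_\alpha-\delta$ with probability at least $1-\alpha-4\eta-o(1)$.

*Step 1: regularization.* Choose $\epsilon_n\to0$ so slowly that Assumption 2 holds with $\epsilon=\epsilon_n$. Form $f'_S$ by truncating $f_S$ at that level, centering in each argument, and taking the conditional expectation given sufficiently fine finite partitions of the input spaces. Put $f'_S=0$ if $|S|>n^{1/4}$. Then
$$\|f'_S\|_2\le\|f_S\|_2,\qquad\mathbb E|f'_S|^3\le8^{|S|}\sqrt{\epsilon_nn}\,\|f_S\|_2^3,\qquad\sum_S(1+\tau)^{|S|}\|f_S-f'_S\|_2^2\to0.\tag{8}$$
The last limit holds without the weights by construction, and Assumption 1 supplies the weights.

Let $\phi_i$ list an orthonormal basis of the mean-zero functions of partition $i$. Put $x_j=\phi_i(X_j)/\sqrt{n_i}$, where $X_j$ is observation $j$. Then $x_j$ has the mean and covariance of $\gamma_j$. Moreover $f'_S=B_{|S|}[x_j:j\in S]$ for symmetric tensors $B_k$. Define $g=\sum_kg_k$ by (5). Counting tuples with distinct indices gives
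$$(1-k^2/n)\,\mathbb Eg_k^2\le\sum_{|S|=k}\|f'_S\|_2^2\le\mathbb Eg_k^2 .$$
So $g$ has mean zero and satisfies the hypotheses of Lemma 4. For complex $s$ and unit $e$, the analog of (2) is
$$|g(Y+se)|^2\le e^{|s|^2/\tau}\sum_r\frac{\tau^r}{r!}\|\nabla^rg(Y)\|^2,\tag{9}$$
and the sum on the right has mean $\sum_k(1+\tau)^k\mathbb Eg_k^2$.

*Step 2: a strict margin in the Gaussian model.* Choose $r<z$ and $M$ with $2\Phi(r)-1-3/M>1-\alpha-\eta$. Consider these conditions on a function $p$ and an SLC law $\mu$:
$$|\bar\mu|\le r,\qquad\bar\mu^2\le M\operatorname{Var}\mu,\qquad\int p^2d\mu\le M,\qquad\int p\,d\mu=0.\tag{10}$$
They are closed under locally uniform convergence of $p$ and weak convergence of $\mu$. The third condition gives the uniform integrability needed for the fourth.

Let $E$ be the closed set of $y$ for which (10) holds with $p(s)=g(y+se)$, for some unit $e$ and some $\mu$. Use the needle laws $\mu_y$ from the proof of Theorem 1. Lemma 1, Chebyshev's inequality on each needle and Markov's inequality across needles give $P(Y\in E)\ge2\Phi(r)-1-3/M$ for large $n$.

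The admissible pairs $(e,\mu)$ form a closed relation with compact sections, so there is a Borel selection on $E$. Off $E$, use any fixed $e$ and the point mass at zero. Put $p_n(s)=g(Y+se(Y))$. By (9) and Montel's theorem, $(p_n,\mu(Y))$ converges in law along a subsequence to some $(p,\mu)$ with $p$ entire. The limit satisfies (10) with probability above $1-\alpha-\eta$.

By Lemma 4, $p(0)\ne0$ almost surely. Under (10), a point mass must sit at zero, which would force $p(0)=0$. So $\mu$ has a density, and $p$ is not $\mu$-a.e. constant. Lemma 2 now gives $\mu_\pm\in\mathcal M$ with $\int p\,d\mu_-<0<\int p\,d\mu_+$. For each pair $\mu_\pm$ this is an open condition on $p$, in a separable space, so countably many pairs suffice. Keeping finitely many, we obtain $\mu_1,\dots,\mu_q$ and $\delta>0$ such that
$$\liminf P(\Delta(p_n)>6\delta)\ge1-\alpha-\eta .$$

By (2), (9) and Assumption 1, we can choose $K$ with the following property. Deleting all orders above $K$ changes $p_n$ on $[-s_0,s_0]$ by at most $\delta$, except with probability $\eta$. The same holds on $|b|\le s_0$ for the polynomial generated by $(f'_S)$. Let $A^G$ and $A^X$ be generated by $(f^G_S)_{|S|\le K}$ and $(f'_S)_{|S|\le K}$. For a large fixed $a$, Lemma 3 gives
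$$\liminf P\big(\Gamma(A^G)\ge4\delta,\ \|A^G\|\le a\big)\ge1-\alpha-3\eta.\tag{11}$$

*Step 3: returning to the data.* Replace $\gamma_j$ by $x_j$ one at a time, following Lindeberg's method as used by Mossel, O'Donnell, and Oleszkiewicz (2010). In any intermediate array, let $\partial_jA$ be the part generated by the terms with $j\in S$. It is linear in the $j$-th vector, and the rest of the array does not involve that vector. Take $\Psi$ from Lemma 5. The first two moments of $x_j$ and $\gamma_j$ agree. So by Taylor's formula, each replacement changes $\mathbb E\Psi$ by at most a constant times the sum of $\mathbb E\|\partial_jA\|^3$ before and after it.

Let $\tilde f_S$ be an intermediate term. Given its non-Gaussian arguments, it is a Gaussian multilinear form with the same conditional second moment as $f'_S$. Hypercontractivity and Jensen's inequality give $\|\tilde f_S\|_3\le C\|f'_S\|_3$.

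We use the inequality $\|U+V\|_3^2\le\|U\|_3^2+2\|V\|_3^2$, valid when $\mathbb E[V\mid U]=0$ (Rio 2009). Applied one coordinate at a time, it gives $\|\sum_S\tilde f_S\|_3^2\le\sum_S2^{|S|}\|\tilde f_S\|_3^2$ for any subfamily. With Minkowski's inequality and (8),
$$\mathbb E\|\partial_jA\|^3\le\Big(4^K\sum_{S\ni j}\|\tilde f_S\|_3^2\Big)^{3/2}\le C\sqrt{\epsilon_nn}\;I_j^{3/2},\qquad I_j=\sum_{S\ni j,\,|S|\le K}\mathbb Ef_S^2 .$$
Now $\sum_jI_j\le K$, and symmetry within each input gives $I_j\le K/n$. Therefore
$$\sum_j\mathbb E\|\partial_jA\|^3\le C\sqrt{\epsilon_n}\to0.\tag{12}$$
So $\mathbb E\Psi(A^X)-\mathbb E\Psi(A^G)\to0$. By (11) and Lemma 5, $\liminf P(\Gamma(A^X)>3\delta)\ge1-\alpha-3\eta$.

*Step 4: feasibility.* Let $\nu$ attain $\Gamma(A^X)$, and fix $\kappa>0$ with $2\kappa s_0<1-\lambda$. Let $\nu^{\rm big}$ keep only the coordinates with $|\nu_j|>\kappa$, so that $\sum_j|\nu_j^{\rm big}|\le1/\kappa$. Put $\nu'=\Pi(\nu-\nu^{\rm big})$. Then $\nu'\in\mathcal D$ and $\max_j|\nu'_j|\le2\kappa$. Hence every pair $(\nu',\mu_l)$ is feasible in (1) for large $n$.

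Let $D$ be the matrix of Lemma 5 for $A^X$. Its $j$-th row has norm at most $\|\partial_jA^X\|$, and the maximum of these norms is $o_p(1)$ by (12). Also $\nu-\nu'=\nu^{\rm big}-(I-\Pi)\nu^{\rm big}$, where the last vector has norm at most $1/(\kappa\sqrt n)$. Thus $|D^\top(\nu-\nu')|=o_p(1)$. By (6), passing to $\nu'$ reduces the margin by $o_p(1)$.

Restoring the orders above $K$ costs at most $\delta$, except with probability $\eta$. By (8), (2) and Proposition 2, passing to $\hat Z-Z$ costs $o_p(1)$. Hence $\Delta(s\mapsto\hat Z(s\nu')-Z)>\delta$ with probability at least $1-\alpha-4\eta-o(1)$. On this event $\mathscr L_\alpha+\delta\le Z\le\mathscr U_\alpha-\delta$. Since $\eta$ was arbitrary, the theorem follows. □

## 4 SIMULATION EFFORT AND EXAMPLES

### 4.1 Number of Replications

One batch of runs at the uniform weights determines the whole objective accurately enough.

**Proposition 3** Let Assumption 1 hold, let $|h|\le1$, and fix $c>0$. From $R_{\rm sim}\ge Nn^c/\sigma^2$ independent runs at $b=0$, one can estimate $\hat Z(b)$ with error $o_p(\sigma)$, uniformly over admissible $b$ with $|b|\le s_n$. Under their respective assumptions, Theorems 3 and 4 remain true when this estimate is used in (1).

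*Proof.* Let $\ell_b=\prod_j(1+b_j\chi_j)$, now over all inputs. Then $\hat Z(b)=\mathbb E_0[h\ell_b]/\mathbb E_0\ell_b$. The denominator requires no simulation, and it is $1+o(1)$ by the bound on $G_\emptyset$ in (3).

The selection indicators are negatively associated (Joag-Dev and Proschan 1983), and $\ell_b^2\le\exp(2\sum_jb_j\chi_j)$. Split $b$ into its positive and negative parts. Cauchy–Schwarz and Hoeffding's lemma then give $\mathbb E_0\ell_b^2\le e^{C|b|^2}=n^{o(1)}$.

Take a $1/n$-net of the relevant $b$, with at most $(1+2ns_n)^N$ points. At each point, use the median of $\lceil CN\log n\rceil$ batch means of $h\ell_b/\mathbb E_0\ell_b$. By Chebyshev's inequality, a binomial tail bound and a union bound, all errors are at most $n^{o(1)}\sqrt{N/R_{\rm sim}}=o(\sigma)$ with probability tending to one. Extend the estimate by using the nearest net point. By (2) and Cauchy's estimate, $F_A$ has Lipschitz constant $n^{o(1)}O_p(\sigma)$ on $|b|\le s_n$. With Proposition 2, the extension costs $o_p(\sigma)$. □

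### 4.2 A Queue with a Long Horizon

Consider an initially empty single-server queue. Its interarrival and service laws are fixed and unknown, with equal means and finite positive variances. Let $h=\mathbf 1\{W_{T+1}>x\sqrt T\}$, where $W_{T+1}$ is the waiting time of customer $T+1$ and $x>0$. Take $n_1=n_2=n$ and $T/n\to\lambda_0\in(0,1)$.

By the Lindley recursion and Donsker's theorem, $W_{T+1}/\sqrt T$ and the scaled net input converge jointly to the maximum and the endpoint of a Brownian motion. So the covariance of $h$ with the net input is of order $\sqrt T$. It equals the covariance of $\hat Z(0)$ with the net input of the full data. By Cauchy–Schwarz, $\sigma$ is bounded below, and Proposition 1(b) applies.

Next replace each variate by its conditional mean on a fine finite partition. By Doob's inequality, $W_{T+1}/\sqrt T$ changes little in $L^2$, uniformly in $T$. Its limit law is continuous, so Proposition 1(d) applies.

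Theorem 3 therefore gives asymptotic coverage, and $n^{1+c}$ runs suffice for any $c>0$. Here $\hat Z(0)$ cannot be asymptotically normal, because it lies in $[0,1]$ while its variance stays positive.

### 4.3 Comparison with the Empirical Likelihood Interval

The original interval can fail under our assumptions. Both examples below lie outside the hypotheses of Lam and Qian (2016).

First let the inputs be $m$ fair signs, with $T_i=2$ and $h=\sum_iX_i(1)X_i(2)$. The EL objective is the sum of the squared weighted means. It reaches $Z=0$ only if all $m$ means can be made zero within the ball. The coverage thus tends to $P(\chi^2_m\le z^2)$, which is below 5% for $m=10$ at the nominal level 95%. Our interval is asymptotically valid, with length $O_p(1/n)$.

Next let there be one input, uniform on $[-1,1]$, with $T/n\to\lambda_0\in(0,1)$. Let
$$h=T^{-1/2}\sum_tX(t)+c_n\mathbf 1\{\text{two variates coincide}\},\qquad c_n\to\infty .$$
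Under sampling with replacement, a tie occurs with probability tending to one, uniformly over the weights. The first term contributes $O_p(1)$ over the EL ball, so the EL coverage tends to zero. Our runs almost surely contain no ties, and Theorem 4 gives limiting coverage exactly $1-\alpha$.

## 5 CONCLUSION

Calibration with one degree of freedom does not have to rest on linearization. It also follows from localization, once the worst case is taken over mixtures along a line. Under Assumptions 1 and 2, this gives asymptotically valid intervals for simulations that use up to a fixed fraction of the data in each run. We have not treated runs longer than the data, and Theorem 3 gives no rate of convergence. Proposition 3 counts simulation runs only. The programs (1) are nonconvex, and a fast global solver for them remains to be found.
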